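\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Any}{\mathsf{Any}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Sat}{\mathsf{Sat}}

\title{\textbf{A Pareto Z-eigenvalue localization interval with guaranteed accuracy, and the hardness of improving it}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
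We construct an interval containing all Pareto Z-eigenvalues of a real, not necessarily symmetric, tensor $\C$ of order $m$ and dimension $n$. It lies inside the three localization sets of Shao, Zhang and Song, one of which is false as stated and is first repaired. For rational data, its endpoints can be computed to relative accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. They are within a factor $n^{(m-2)/2}$ of the endpoints of the smallest set that is valid for all tensors lying entrywise between $\min\{\C,0\}$ and $\max\{\C,0\}$. For $m\ge3$, the three earlier sets admit no finite factor. For every fixed $m\ge3$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time localization method achieves a smaller exponent, even on nonnegative tensors. For even order, we derive conditions for strict copositivity and for the solvability of complementarity problems.

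\medskip
\noindent\textbf{Keywords:} Pareto Z-eigenvalue; Localization set; Minimal Ger\v sgorin set; Hardness of approximation.

\section{Introduction}

Let $m,n\ge2$, let $[n]=\{1,\dots,n\}$, and let $\R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. For $\C\in\R^{[m,n]}$, $x\in\R^n$ and $e=(i_2,\dots,i_m)\in[n]^{m-1}$, write $c_{ie}=c_{ii_2\cdots i_m}$ and $x^e=x_{i_2}\cdots x_{i_m}$. Then
\[
(\C x^{m-1})_i=\sum_e c_{ie}x^e,\qquad \C x^m=x^\top\C x^{m-1}.
\]
Pareto Z-eigenvalues arose in the work of Song and Qi \cite{SQ1} on optimizing a form over the nonnegative part of the unit sphere. We use the convention of \cite{SZS}.

\begin{definition}
A real number $\lambda$ is a Pareto Z-eigenvalue of $\C$ if some $x\in\R^n$ satisfies
\[
0\le x\perp(\lambda x-\C x^{m-1})\ge0,\qquad x^\top x=1.
\]
The set of these numbers is denoted by $\sigma(\C)$.
\end{definition}

Our results also hold under the opposite convention $\C x^{m-1}-\lambda x\ge0$. Indeed, our bounds use only that $\lambda x_i=(\C x^{m-1})_i$ when $x_i>0$, and the eigenpairs we construct satisfy this equation for every $i$.

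The set $\sigma(\C)$ can be computed by semidefinite relaxations \cite{Zeng}, but this is expensive, so one looks for simpler sets that contain it. Put $[a]_\pm=\max\{\pm a,0\}$, applied entrywise to tensors, and
\[
R_i=\max_\pm\sum_e[c_{ie}]_\pm,\qquad
P_i^j=\max_\pm\sum_{e\not\ni j}[c_{ie}]_\pm,\qquad
Q_i^j=\max_\pm\sum_{e\ni j}[c_{ie}]_\pm .
\]
The first two sets below are due to Yang et al.\ \cite{Yang}. The other two are Theorems 2.3 and 2.5 of Shao, Zhang and Song \cite{SZS}.

\begin{theorem}[\cite{Yang,SZS}]\label{t:old}
For $\C\ne0$, the set $\sigma(\C)$ is contained in each of
\begin{align*}
\Psi(\C)&=\big[-\|[\C]_-\|_F,\ \|[\C]_+\|_F\big],\\
\Omega(\C)&=\bigcup_i\Omega_i,\qquad \Omega_i=\{\lambda:|\lambda|\le R_i\},\\
\mathcal F(\C)&=\bigcup_{c_{j_1\cdots j_m}\ne0}\{\lambda:|\lambda|^m\le R_{j_1}\cdots R_{j_m}\},\\
\mathcal B(\C)&=\bigcup_{i\ne j}\big(\mathcal B^1_{ij}\cup(\mathcal B^2_{ij}\cap\Omega_i)\big),
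\end{align*}
where $\mathcal B^1_{ij}=\{\lambda:|\lambda|\le\min\{Q_i^i,Q_j^j\}\}$ and $\mathcal B^2_{ij}=\{\lambda:(|\lambda|-Q_i^i)(|\lambda|-Q_j^j)\le P_i^iP_j^j\}$.
\end{theorem}

Theorem 2.1 of \cite{SZS} claims the same for $\mathcal O(\C)=\bigcup_i\bigcap_{j\ne i}\{\lambda:(|\lambda|-Q_i^j)|\lambda|\le P_i^jR_j\}$. This is false in every order. The two-dimensional diagonal tensor with diagonal entries $4$ and $1$ has the Pareto Z-eigenvalue $4$, but $\mathcal O(\C)=[-2,2]$. Exchanging $P$ and $Q$ repairs the statement, as Theorem \ref{t:compare} will show, so we compare with
\[
\mathcal O^*(\C)=\bigcup_i\bigcap_{j\ne i}\{\lambda:(|\lambda|-P_i^j)|\lambda|\le Q_i^jR_j\}.
\]

Inclusions between such sets do not tell us how far they are from the best possible one. To measure this, we follow the idea of the minimal Ger\v sgorin set, due to Varga \cite{Varga} for matrices and extended to tensors in \cite{LL}, and define
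\[
\M(\C)=\bigcup\{\sigma(\D):-[\C]_-\le\D\le[\C]_+\}.
\]
This is the smallest localization set that stays valid when entries of $\C$ are moved towards zero. All five sets above contain it. We construct an interval $\N(\C)$ and prove the following.
\begin{enumerate}
\item $\sigma(\C)\subseteq\M(\C)\subseteq\N(\C)\subseteq n^{(m-2)/2}\M(\C)$ for every real tensor (Theorem \ref{t:main}).
\item For $\C\neq0$, the interval $\N(\C)$ lies in each of $\Psi$, $\Omega$, $\mathcal O^*$, $\mathcal F$ and $\mathcal B$ (Theorem \ref{t:compare}). For $m\ge3$, even their intersection can exceed $\M(\C)$ by an arbitrarily large factor when $n=2$ (Example 2).
\item For rational $\C$, the endpoints of $\N(\C)$ can be computed to relative accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Theorem \ref{t:compute}).
\item For fixed $m\ge3$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time localization method has a smaller exponent than $(m-2)/2$ (Theorem \ref{t:hard}).
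\end{enumerate}

The accuracy in the first and last statements is measured against $\M(\C)$, not against $\sigma(\C)$. The last statement needs nonsymmetric tensors. For symmetric nonnegative tensors, the right endpoint of $\M(\C)$ is the maximum of $\C x^m$ on the sphere, and Bhattiprolu et al.\ \cite{BGGLT} approximate that maximum within $O(n^{(m-2)/4})$. We do not improve their bound in this special case.

The hardness proof rests on a nearly linear inapproximability gap for the minimum satisfying assignment of a monotone circuit (Lemma \ref{l:circuit}). The earlier NP-hardness results known to us for monotone circuits give almost polynomial factors \cite{ABMP,DS}. We borrow three ideas. Umans \cite{Umans} encoded assignments by neighbourhoods in a disperser, with circuits that need not be monotone. Marx \cite{Marx} used perfect hashing to remove negations in the parameterized setting. Amplification by composition appears in \cite{ABMP}. The additional step here is a monotone search through prefixes of assignments, which keeps the circuit of polynomial size.

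Section 2 contains the localization, comparison and complexity theorems, followed by two examples. Section 3 gives applications, and Section 4 concludes.

We end with some notation. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and inequalities between arrays are entrywise. For a nonnegative tensor $\A$, put
\[
\mu(\A)=\max\{t\ge0:\ tx\le\A x^{m-1}\ \text{for some }x\ge0,\ \|x\|=1\}.
\]
This is a Collatz--Wielandt number; see \cite{CPZ} for related variational principles.

\section{New Pareto Z-eigenvalue localization sets}

We first identify the minimal set and recall the one external result needed in this section.

\begin{lemma}\label{l:min}
For every $\C\in\R^{[m,n]}$, we have $\M(\C)=[-\mu([\C]_-),\ \mu([\C]_+)]$.
\end{lemma}

\begin{proof}
Let $(\lambda,x)$ be a Pareto Z-eigenpair of $\D$, where $-[\C]_-\le\D\le[\C]_+$. Then $\lambda x_i=(\D x^{m-1})_i$ whenever $x_i>0$. Hence $\lambda x\le[\C]_+x^{m-1}$ and $-\lambda x\le[\C]_-x^{m-1}$, which gives one inclusion.

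Conversely, let $0\le t\le\mu([\C]_+)$, and choose a unit vector $x\ge0$ with $tx\le[\C]_+x^{m-1}$. Multiplying each row of $[\C]_+$ by a suitable number in $[0,1]$ gives a tensor $\D$ with $\D x^{m-1}=tx$. Negative values are obtained in the same way from $-[\C]_-$.
\end{proof}

The next lemma is the expander theorem of Guruswami, Umans and Vadhan, with its error parameter equal to $1/2$ and its conclusion weakened.

\begin{lemma}[\cite{GUV}]\label{l:guv}
For each $\alpha>0$ there is a constant $c_\alpha$ with the following property. For all $\ell\ge2$ and $2\le K\le2^\ell$, there are $D\le\ell^{c_\alpha}$, $L\le D^2K^{1+\alpha}$, and a map assigning to each integer $0\le z<2^{\ell+1}$ a nonempty set $\Gamma(z)\subseteq[L]$ of size at most $D$. The map is computable in time polynomial in $\ell$, and the union of $\Gamma(z)$ over any $K$ distinct integers $z$ has at least $K$ elements.
\end{lemma}

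We now define the interval. Let $\A\ge0$. We regard $u\in[0,1]^n$ as a vector of bounds on the coordinates of an eigenvector, and estimate row $i$ when the $i$th bound is attained. Put
\begin{gather*}
X_i(u)=\{x:0\le x\le u,\ x_i=u_i,\ \|x\|\le1\},\qquad M_{ie}(u)=\max_{x\in X_i(u)}x^e,\\
\varphi_{ij}=\Big(\sum_{i_3,\dots,i_m}a_{iji_3\cdots i_m}^2\Big)^{1/2},\qquad
G_i(u)=\min\Big\{\sum_ea_{ie}M_{ie}(u),\ \sum_j\varphi_{ij}u_j\Big\}.
\end{gather*}
Call $u\in[0,1]^n\setminus\{0\}$ \emph{admissible for} $t\ge0$ if $tu_i\le G_i(u)$ for all $i$. Let $\nu(\A)$ be the supremum of those $t$ that have an admissible vector, and set
\begin{equation}\label{e:N}
\N(\C)=[-\nu([\C]_-),\ \nu([\C]_+)].
\end{equation}

\begin{lemma}\label{l:basic}
Let $\A\ge0$.
\begin{enumerate}
\item[(a)] $G_i(u)\le(\A u^{m-1})_i$, with equality if $\|u\|\le1$.
\item[(b)] If $w\le v$ and $w_i=v_i$, then $G_i(w)\le G_i(v)$.
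\item[(c)] $\nu(\A)$ is at most the largest row sum of $\A$, and every $t\in[0,\nu(\A)]$ has an admissible vector $u$ with $\|u\|\ge1$.
\item[(d)] Let $j$ occur $k_j$ times in $e$, and let $I=\{j\ne i:k_j>0\}$. Then $M_{ie}(u)$ is attained at a point with $x_j^2=\min\{u_j^2,k_j\tau\}$ for $j\in I$. Here $\tau\in[0,\infty]$ is the largest value with $\sum_{j\in I}\min\{u_j^2,k_j\tau\}\le1-u_i^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $M_{ie}(u)\le u^e$, with equality if $\|u\|\le1$. In that case the Cauchy--Schwarz inequality also gives $(\A u^{m-1})_i\le\sum_j\varphi_{ij}u_j$.

(b) This follows from $X_i(w)\subseteq X_i(v)$.

(c) For the bound, apply (a) at a largest coordinate of an admissible vector. If $u$ is admissible for $t$ and $\|u\|<1$, then (a) and homogeneity show that $u/\|u\|$ is admissible too. So we may restrict $u$ to the compact set $\{u\in[0,1]^n:\|u\|\ge1\}$. The sets $X_i(u)$ have a compact graph, so $G_i$ is upper semicontinuous and the supremum is attained. A vector admissible for $t$ is admissible for all smaller values.

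(d) If $M_{ie}(u)=0$, every point of $X_i(u)$ is a maximizer. Otherwise, the formula expresses the optimality conditions for maximizing the concave function $\sum_{j\in I}k_j\log p_j$ subject to $p_j\le u_j^2$ and $\sum_{j\in I}p_j\le1-u_i^2$.
\end{proof}

\begin{theorem}\label{t:main}
Let $\C\in\R^{[m,n]}$ with $m,n\ge2$. Then
\[
\sigma(\C)\subseteq\M(\C)\subseteq\N(\C)\subseteq n^{(m-2)/2}\,\M(\C).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:min}, it suffices to prove that every $\A\ge0$ satisfies
\begin{equation}\label{e:sandwich}
\mu(\A)\le\nu(\A)\le n^{(m-2)/2}\mu(\A).
\end{equation}
A unit vector $x\ge0$ with $tx\le\A x^{m-1}$ is admissible for $t$ by Lemma \ref{l:basic}(a). This gives the first inequality.

If $u$ is admissible for $t$, then $tu\le\A u^{m-1}$. Hence $x=u/\|u\|$ satisfies $t\|u\|^{2-m}x\le\A x^{m-1}$. Therefore $t\le\|u\|^{m-2}\mu(\A)$, and $\|u\|^2\le n$ gives the second inequality.
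\end{proof}

\begin{theorem}\label{t:compare}
Let $\C\in\R^{[m,n]}$ be nonzero, with $m,n\ge2$. Then
\[
\N(\C)\subseteq\Psi(\C)\cap\Omega(\C)\cap\mathcal O^*(\C)\cap\mathcal F(\C)\cap\mathcal B(\C).
\]
Moreover, for every nonzero $\lambda\in\N(\C)$ there is an entry $c_{j_1\cdots j_m}\ne0$ such that
\begin{equation}\label{e:two}
\lambda^2\le R_{j_k}R_{j_l}\qquad\text{for all }k\ne l.
\end{equation}
\end{theorem}

\begin{proof}
All five sets contain $0$. Let $\lambda\in\N(\C)$ and $t=|\lambda|>0$. Take $\A=[\C]_+$ if $\lambda>0$ and $\A=[\C]_-$ otherwise, and let $u$ be admissible for $t$. Since $u\le1$,
\begin{equation}\label{e:row}
tu_i\le\sum_ea_{ie}u^e\le\sum_ea_{ie}\min_{j\in e}u_j\qquad(i\in[n]).
\end{equation}
Choose $p\ne q$ such that $u_p\ge u_q\ge u_j$ for all $j\ne p$. Then $u_p>0$.

\textbf{The set $\Psi$.} With $\Phi=(\varphi_{ij})$, we have $t\|u\|\le\|\Phi u\|\le\|\Phi\|_F\|u\|=\|\A\|_F\|u\|$.

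\textbf{The sets $\Omega$ and $\mathcal O^*$.} By \eqref{e:row}, $tu_j\le R_ju_p$ for all $j$. In particular, $\lambda\in\Omega_p$. For $j\ne p$, splitting row $p$ according to whether $j\in e$ gives $(t-P_p^j)u_p\le Q_p^ju_j$. Hence
\[
(t-P_p^j)\,tu_p\le Q_p^j\,tu_j\le Q_p^jR_ju_p,
\]
so $\lambda\in\mathcal O^*(\C)$.

\textbf{The set $\mathcal B$.} Splitting rows $p$ and $q$ according to whether $e$ contains the row index gives
\[
(t-Q_p^p)u_p\le P_p^pu_q,\qquad(t-Q_q^q)u_q\le P_q^qu_p.
\]
If neither bracket is positive, then $\lambda\in\mathcal B^1_{pq}$. If exactly one is positive, their product is nonpositive, so $\lambda\in\mathcal B^2_{pq}$. If both are positive, then $u_q>0$, and multiplying the inequalities again gives $\lambda\in\mathcal B^2_{pq}$. Since $\lambda\in\Omega_p$, we obtain $\lambda\in\mathcal B(\C)$ in all cases.

\textbf{The set $\mathcal F$.} Let $\pi=u_{j_1}\cdots u_{j_m}$ be the largest such product among tuples with $a_{j_1\cdots j_m}>0$. By \eqref{e:row}, $tu_i^2\le R_i\pi$ for every $i$, so $\pi>0$. For $k\ne l$,
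\[
tu_{j_k}u_{j_l}\le\sqrt{R_{j_k}R_{j_l}}\ \pi\le\sqrt{R_{j_k}R_{j_l}}\ u_{j_k}u_{j_l}.
\]
This proves \eqref{e:two}. Multiplying \eqref{e:two} over all pairs gives $\lambda\in\mathcal F(\C)$.
\end{proof}

The problem defining $\nu$ is not convex. It can still be solved efficiently, because Lemma \ref{l:basic}(b) allows a descent on one coordinate at a time.

\begin{theorem}\label{t:compute}
Given a rational tensor $\A\ge0$ and a rational $0<\varepsilon<1$, one can compute a rational number $\widetilde\nu$ with
\[
\nu(\A)\le\widetilde\nu\le(1+\varepsilon)\nu(\A)
\]
in time polynomial in the size of $\A$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
We may assume that $\A\ne0$ and that $1/\varepsilon$ is an integer. Write $\nu=\nu(\A)$, let $R$ be the largest row sum, and let $a$ be the least positive entry.

Suppose that $\nu>0$, and let $J$ be the support of a vector admissible for $\nu$. Every $i\in J$ has an entry $a_{ie}>0$ with $e\in J^{m-1}$. The normalized indicator vector of $J$ then gives $\mu(\A)\ge an^{-m}$. Thus
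\begin{equation}\label{e:range}
\nu=0\qquad\text{or}\qquad an^{-m}\le\nu\le R.
\end{equation}

Put $\eta=\varepsilon/(2m+4)$ and $\theta=1-\eta$, so that $\theta^{-(m+2)}\le1+\varepsilon$. For $0<t\le R$, we describe a test that succeeds whenever $t\le\nu$, and whose success implies $\theta^{m+1}t\le\nu$. Set
\[
\gamma=\eta t/R,\qquad\Lambda=\{0\}\cup\{\theta^k:k=0,1,2,\dots,\ \theta^k\ge\gamma^n/n\}.
\]

\textbf{Step 1. If $t\le\nu$, some $w\in\Lambda^n$ is admissible for $\theta^mt$.}
Take $u$ admissible for $t$ with $\|u\|\ge1$. List its coordinates in decreasing order. Keep them up to the first place where the next coordinate is less than $\gamma$ times the current one, or keep all of them if there is no such place. Let $J$ be the set of retained indices, and let $u'$ equal $u$ on $J$ and zero elsewhere. For $i\in J$ and $j\notin J$,
\[
u_i\ge\gamma^{n-1}n^{-1/2},\qquad u_j\le\gamma u_i.
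\]
Fix $i\in J$. If $e\in J^{m-1}$, then $M_{ie}(u')=M_{ie}(u)$. For every other $e$, we have $M_{ie}(u)\le\gamma u_i$. Since also $\sum_j\varphi_{ij}\le R$,
\[
G_i(u')\ge G_i(u)-R\gamma u_i\ge\theta tu_i.
\]
Round each positive coordinate of $u'$ down to a power of $\theta$. The result $w$ satisfies $\theta u'\le w\le u'$, and it lies in $\Lambda^n$ because $\theta\ge\gamma$. Multiplying the coordinates $j\in J$ by $w_j/u_j$ maps $X_i(u')$ into $X_i(w)$. Therefore
\[
G_i(w)\ge\theta^{m-1}G_i(u')\ge\theta^mtw_i\qquad(i\in J).
\]
The inequalities for $i\notin J$ are trivial.

\textbf{Step 2. The test.}
For rational $v$, Lemma \ref{l:basic}(d) gives $M_{ie}(v)^2$ as a rational number in polynomial time. By approximating square roots, we can compute a rational $\widetilde G_i(v)$ with $G_i(v)\le\widetilde G_i(v)\le G_i(v)/\theta$.

Start from $v=(1,\dots,1)$. While some $i$ satisfies
\[
\theta^mtv_i>\widetilde G_i(v),
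\]
lower $v_i$ to the next element of $\Lambda$. This stops after at most $n|\Lambda|$ steps. The test succeeds if the final $v$ is nonzero. In that case, $v$ is admissible for $\theta^{m+1}t$.

Suppose that $t\le\nu$, and take $w$ from Step 1. If $v\ge w$ and $v_i=w_i$, then Lemma \ref{l:basic}(b) gives $\widetilde G_i(v)\ge G_i(w)\ge\theta^mtv_i$, so coordinate $i$ is not lowered. Hence $v\ge w$ throughout, and the test succeeds.

\textbf{Step 3. The search.}
Apply the test to $t=R,R\theta,R\theta^2,\dots$, ending with the first value that is at most $an^{-m}$. If all tests fail, then $\nu=0$ by \eqref{e:range}. If the first success is at $t$, then $\theta^{m+1}t\le\nu\le t/\theta$, and we return $\widetilde\nu=t/\theta$.

There are $O(\eta^{-1}\log(Rn^m/a))$ tests, and $|\Lambda|=O(\eta^{-1}n\log(n/\gamma))$. These quantities, and the bit lengths of all numbers used, are polynomial in the size of $\A$ and $1/\varepsilon$.
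\end{proof}

We next show that the exponent in Theorem \ref{t:main} cannot be lowered efficiently. A \emph{monotone circuit} is an acyclic circuit of AND and OR gates, each with two incoming wires, and without constants. Its \emph{nodes} are its inputs and gates. It \emph{accepts} a set $T$ of inputs if its output is true when exactly those inputs are true. Let $\opt(H)$ be the least size of a set accepted by $H$.

\begin{lemma}\label{l:circuit}
Fix $\delta>0$. From a 3-CNF formula $\phi$, one can construct in polynomial time an integer $W$, at least the number of variables of $\phi$, and a monotone circuit $H^*$ with at most $W^{1+\delta}$ nodes, such that
\[
\opt(H^*)\le W^\delta\ \text{ if $\phi$ is satisfiable},\qquad
\opt(H^*)\ge W\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
We may assume $\delta<1$. Put $\alpha=\delta/4$. By adding unused variables, we may assume that the number $\ell$ of variables is large and exceeds the number of clauses. Apply Lemma \ref{l:guv} with $K=\ell^c$, where the integer constant $c$ is so large that $(\ell+1)\ell^{c_\alpha}\le K^\alpha$. Then
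\begin{equation}\label{e:param}
(\ell+1)D\le K^\alpha,\qquad K\le L\le K^{1+3\alpha}.
\end{equation}

\textbf{Step 1. A search tree.}
Arrange the integers $1\le z<2^{\ell+1}$ in a binary tree with root $1$, in which $z$ has children $2z$ and $2z+1$. The root is on level $0$. A leaf represents the assignment given by its last $\ell$ binary digits.

For $T\subseteq[L]$, call $z$ \emph{live} if $\Gamma(z')\subseteq T$ for $z'=z$ and for every ancestor $z'$ of $z$. Any given leaf can be made live with $|T|\le(\ell+1)D$. On the other hand, if $|T|<K$, then Lemma \ref{l:guv} shows that fewer than $K$ vertices are live.

Let $\Pi$ be the set of the first $K^2\ell$ primes. A nonzero difference of two vertices has at most $\ell$ prime divisors. Hence, if $|T|<K$, some $p\in\Pi$ gives distinct residues to all live vertices.

\textbf{Step 2. A monotone implementation.}
For now, we allow constants in circuits. Let $\langle z\rangle\in\{0,1\}^{2\ell+2}$ consist of the binary digits of $z$ and their complements. By De Morgan's laws, every polynomial-time function of $z$ is computed from $\langle z\rangle$ by a monotone circuit that can be constructed in polynomial time. We thus obtain monotone circuits with the following behaviour on valid encodings:
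\begin{itemize}
\item $\Next_b(\langle z\rangle)=\langle2z+b\rangle$ for $b\in\{0,1\}$ and $z<2^\ell$;
\item $\Sat(\langle z\rangle)=1$ exactly when $z$ is a leaf satisfying $\phi$;
\item $\Test(\langle z\rangle,T)=\bigwedge_{v\in[L]}\big([v\notin\Gamma(z)]\vee[v\in T]\big)$, which is $1$ exactly when $\Gamma(z)\subseteq T$.
\end{itemize}
Let $\Any(Z)$ be the OR of the bits of $Z$.

For $p\in\Pi$, $0\le i\le\ell$ and $s\in\mathbb Z/p\mathbb Z$, define a register $Z^p_{i,s}$ of $2\ell+2$ bits. Put $Z^p_{0,1}=\Test(\langle1\rangle,T)\wedge\langle1\rangle$, let the other registers on level $0$ be zero, and set
\begin{equation}\label{e:reg}
Z^p_{i+1,s'}=\bigvee_{\substack{s,\,b\\2s+b\equiv s'}}
\Any(Z^p_{i,s})\wedge\Test\big(\Next_b(Z^p_{i,s}),T\big)\wedge\Next_b(Z^p_{i,s}).
\end{equation}
Operations on registers are bitwise, and a single bit is combined with every bit of a register. The circuit $H$, with input set $[L]$, outputs
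\[
\bigwedge_{p\in\Pi}\ \bigvee_s\ \Any(Z^p_{\ell,s})\wedge\Sat(Z^p_{\ell,s}).
\]
It has size polynomial in $\ell$.

For every $p$ and every live $z$ on level $i$, induction on $i$ and monotonicity give $Z^p_{i,z\bmod p}\ge\langle z\rangle$. Consequently, $H$ accepts $T$ whenever a satisfying leaf is live.

Now let $|T|<K$, and choose $p\in\Pi$ giving distinct residues to the live vertices. We claim that each $Z^p_{i,s}$ is either zero or equal to $\langle z\rangle$ for a live $z\equiv s$ on level $i$. This holds for $i=0$. If it holds on level $i$, each term of \eqref{e:reg} is zero or encodes a live vertex on level $i+1$ with residue $s'$. There is at most one such vertex, which proves the claim. Hence, if $H$ accepts $T$, then $\phi$ is satisfiable.

Finally, replace the constant $1$ by the OR of all inputs, and the constant $0$ by their AND. This changes nothing when $\emptyset\ne T\ne[L]$, and the resulting circuit rejects $\emptyset$. By \eqref{e:param}, we obtain $\opt(H)\le K^\alpha$ if $\phi$ is satisfiable, and $\opt(H)\ge K$ otherwise.

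\textbf{Step 3. Composition.}
Let $S$ be the number of nodes of $H$. Choose a constant $r$, depending only on $\delta$, such that $S\le K^{\alpha r}$. Put $H_1=H$, and obtain $H_{j+1}$ from $H$ by replacing each input with a copy of $H_j$ on new inputs. The copies have disjoint inputs, so $\opt(H_j)=\opt(H)^j$. The circuit $H_r$ has at most
\[
S(1+L+\dots+L^{r-1})\le SL^r\le K^{(1+4\alpha)r}
\]
nodes. Take $H^*=H_r$ and $W=K^r$.
\end{proof}

\begin{theorem}\label{t:hard}
Fix $m\ge3$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every $n$ and every rational nonnegative $\A\in\R^{[m,n]}$, a number $t(\A)$ such that
\[
\sigma(\A)\subseteq(-\infty,t(\A)]\qquad\text{and}\qquad t(\A)\le n^{(m-2)/2-\varepsilon}\mu(\A).
\]
This remains true for tensors with at most two nonzero entries in each row.
\end{theorem}

\begin{proof}
Put $\kappa=(m-2)/2$. We may assume that $\varepsilon$ is rational and smaller than $\kappa$. Apply Lemma \ref{l:circuit} with $\delta=\varepsilon/(4\kappa)$, and let $o$ be the output gate of $H^*$. Use one coordinate for each node and each wire, so that $n\le3W^{1+\delta}$.

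Define a tensor $\D$ with entries in $\{0,1\}$, using one entry for each monomial in
\[
(\D y^{m-1})_i=
\begin{cases}
y_iy_o^{m-2},& i\text{ an input},\\
y_iy_g^{m-2},& i\text{ a wire leaving the node }g,\\
y_wy_{w'}^{m-2},& i\text{ an AND gate with incoming wires }w,w',\\
y_w^{m-1}+y_{w'}^{m-1},& i\text{ an OR gate with incoming wires }w,w'.
\end{cases}
\]
Put $s_i=1$ for inputs and $s_i=1/n$ for the other coordinates, and let $a_{ie}=s_id_{ie}/s^e$. For $v=(s_iy_i)_i$,
\begin{equation}\label{e:scale}
(\A v^{m-1})_i=s_i(\D y^{m-1})_i.
\end{equation}

\textbf{Case I. $\phi$ is satisfiable.}
Take an accepted set $T$ with $|T|\le W^\delta$. Select $o$ and proceed backwards. At a selected AND gate, select both incoming wires and their sources. At a selected OR gate, select exactly one incoming wire with a true source, together with that source. Every selected node is true on $T$.

The indicator vector $y$ of the selected nodes and wires satisfies $\D y^{m-1}=y$. By \eqref{e:scale}, $\A v^{m-1}=v$, and $0<\|v\|^2\le W^\delta+1/n\le2W^\delta$. Normalizing $v$ shows that $\|v\|^{2-m}\in\sigma(\A)$. Hence
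\[
t(\A)\ge(2W^\delta)^{-\kappa}=2^{-\kappa}W^{-\varepsilon/4}.
\]

\textbf{Case II. $\phi$ is unsatisfiable.}
Suppose that $t>0$ and $tx\le\A x^{m-1}$ for a unit vector $x\ge0$. Then $v=t^{-1/(m-2)}x$ satisfies $v\le\A v^{m-1}$. By \eqref{e:scale}, the corresponding nonzero vector $y$ satisfies $y\le\D y^{m-1}$. The rows of this inequality imply the following:
\begin{itemize}
\item if an input is positive, then $y_o\ge1$;
\item if a wire is positive, then its source has value at least $1$;
\item if an AND gate is positive, then both its incoming wires are positive;
\item if an OR gate is positive, then at least one of its incoming wires is positive.
\end{itemize}
Moving backwards from any positive coordinate, we reach a positive input. Thus $y_o\ge1$.

Let $T$ be the set of inputs with value at least $1$. By induction along the circuit, every node with value at least $1$ is true on $T$. So $H^*$ accepts $T$, and
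\[
t^{-1/\kappa}=\|v\|^2\ge|T|\ge W.
\]
It follows that $\mu(\A)\le W^{-\kappa}$, and therefore
\[
t(\A)\le(3W^{1+\delta})^{\kappa-\varepsilon}W^{-\kappa}\le3^\kappa W^{-3\varepsilon/4}.
\]

By adding unused variables to $\phi$, we may assume that $W$ exceeds any given constant. Comparing $t(\A)$ with $W^{-\varepsilon/2}$ then decides whether $\phi$ is satisfiable.
\end{proof}

Note that the algorithm in Theorem \ref{t:hard} is required to bound only the spectrum of $\A$ itself. The theorem therefore also covers methods whose output need not contain $\M(\A)$.

\medskip
\noindent\textbf{Example 1.} The tensor $\C\in\R^{[3,3]}$ of \cite[Example 1]{SZS} has
\begin{align*}
[\C]_+x^2&=(x_1^2+x_1x_3+x_3^2,\ \ 2x_2^2+x_2x_3,\ \ x_1^2+3x_2^2+x_2x_3)^\top,\\
[\C]_-x^2&=(x_1x_2,\ x_1^2,\ 0)^\top.
\end{align*}
The vectors $(0,2,1)^\top/\sqrt5$ and $(1,1,0)^\top/\sqrt2$ show that $\mu([\C]_+)\ge\sqrt5$ and $\mu([\C]_-)\ge1/\sqrt2$.

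Let $u$ be admissible for $t>0$ with respect to $[\C]_+$. If $u_2>0$, row 2 gives $t\le2u_2+\sqrt{1-u_2^2}\le\sqrt5$. If $u_2=0$, rows 3 and 1 give $tu_3\le u_1$ and $tu_1\le u_1+2u_3$, so $t\le2$.

With respect to $[\C]_-$, admissibility for $t>0$ forces $u_1>0$. Rows 1 and 2 then give $t\le u_2$ and $tu_2\le1-u_2^2$, so $t\le1/\sqrt2$. Thus
\[
\N(\C)=\M(\C)=[-1/\sqrt2,\ \sqrt5],
\]
and the new interval is exactly the minimal set. Its right endpoint is about $2.236$. Every set reported for this example in \cite{SZS} contains $[-1/\sqrt2,4]$. That list includes three further sets from the literature, which we compare with $\N(\C)$ only on this example.

\medskip
\noindent\textbf{Example 2.} Let $m\ge3$, $n=2$ and $\beta\ge1$. Put $c_{12\cdots2}=\beta$ and $c_{21\cdots1}=1/\beta$, with all other entries zero. Direct substitution shows that $\Psi$, $\Omega$, $\mathcal O^*$, $\mathcal F$ and $\mathcal B$ all contain $[0,1]$.

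A vector admissible for $t>0$ satisfies $tu_1\le\beta u_2^{m-1}$ and $tu_2\le u_1^{m-1}/\beta$. Eliminating $u_2$ and using $0<u_1\le1$ gives $t^m\le\beta^{2-m}$. Hence
\[
\M(\C)\subseteq\N(\C)\subseteq[0,\beta^{-(m-2)/m}].
\]
Letting $\beta\to\infty$ shows that the intersection of the five earlier sets has no accuracy factor depending only on $m$ and $n$.

\section{Applications}

In this section, $m$ is even. Let $\E$ be the symmetric tensor with $\E x^m=\|x\|^m$, so that $\E x^{m-1}=\|x\|^{m-2}x$.

\subsection{A sufficient condition for strict semi-positivity and strict copositivity}

A tensor $\D$ is strictly semi-positive if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(\D x^{m-1})_i>0$. It is strictly copositive if $\D x^m>0$ for every nonzero $x\ge0$.

The copositivity criterion in \cite[Theorem 3.1]{SZS} cannot be used here. The matrix with rows $(1,-2,2)$, $(-2,1,2)$ and $(2,2,1)$ satisfies its hypothesis, but its form equals $-2$ at $(1,1,0)^\top$. The following criterion is of a different kind and comes with a partial converse.

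\begin{theorem}\label{t:app}
Let $m$ be even, $\C\in\R^{[m,n]}$ and $\alpha\ge0$, and put $\nu_-=\nu([\C]_-)$.
\begin{enumerate}
\item[(1)] If $\alpha>\nu_-$, then $\alpha\E+\C$ is strictly semi-positive.
\item[(2)] If $\C$ is symmetric, then $(\alpha\E+\C)x^m\ge(\alpha-\nu_-)\|x\|^m$ for all $x\ge0$. In particular, $\alpha\E+\C$ is strictly copositive when $\alpha>\nu_-$.
\item[(3)] If $\alpha\le n^{-(m-2)/2}\nu_-$, then $\alpha\E-[\C]_-$ is not strictly semi-positive.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Otherwise, some unit vector $x\ge0$ satisfies $\alpha x_i+(\C x^{m-1})_i\le0$ whenever $x_i>0$. Then $\alpha x\le[\C]_-x^{m-1}$, so $\alpha\le\mu([\C]_-)\le\nu_-$, a contradiction.

(2) Let $\lambda$ be the minimum of $\C x^m$ over nonnegative unit vectors. At a minimizer, $\lambda x_i=(\C x^{m-1})_i$ whenever $x_i>0$. Hence $-\lambda x\le[\C]_-x^{m-1}$, which gives $-\lambda\le\nu_-$.

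(3) By \eqref{e:sandwich}, $\alpha\le\mu([\C]_-)$. So some unit vector $x\ge0$ satisfies $(\alpha\E-[\C]_-)x^{m-1}\le0$.
\end{proof}

\subsection{Solvability of the TCP and the TGEiCP}

The tensor complementarity problem TCP$(p,\D)$ asks for $x$ with $0\le x\perp(p+\D x^{m-1})\ge0$. It is solvable for every $p$ when $\D$ is strictly semi-positive \cite{SQ2}.

The tensor generalized eigenvalue complementarity problem (TGEiCP) asks for $\lambda$ and $x\ne0$ with $0\le x\perp(\lambda\C_2x^{m-1}-\C_1x^{m-1})\ge0$. It is solvable when $\C_2$ is strictly copositive \cite{LHQ}. Combining these facts with Theorem \ref{t:app} gives the following.

\begin{corollary}
Let $m$ be even, $\C\in\R^{[m,n]}$ and $\alpha>\nu([\C]_-)$. Then TCP$(p,\alpha\E+\C)$ has a solution for every $p\in\R^n$. If $\C$ is also symmetric, the TGEiCP with $\C_2=\alpha\E+\C$ has a solution for every $\C_1\in\R^{[m,n]}$.
\end{corollary}

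\section{Conclusion}

The interval $\N(\C)$ lies inside the localization sets of \cite{SZS}, with $\mathcal O$ replaced by its repaired form. It is within a factor $n^{(m-2)/2}$ of the minimal set $\M(\C)$, and for rational data it can be approximated to any fixed relative accuracy in polynomial time. For every fixed order $m\ge3$, this exponent is the best possible for polynomial-time localization of general tensors, unless $\mathrm P=\mathrm{NP}$. A smaller exponent therefore requires additional structure, such as symmetry.

\end{document}
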